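# A Short Proof of Exact Recovery for Bayesian Compressive Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wipf, Yun and Ling state that the multiple-response Bayesian compressive sensing cost has a single stationary point in the noiseless limit, and that this point recovers the unknown coefficients, provided their row norms decay fast enough. We give a short, self-contained proof. It shows that at a spurious stationary point the whitened data would have energy at least about $n$, the number of measurements, while the decay forces this energy to be smaller. The argument treats all supports and all numbers of responses at once, and it gives one explicit decay constant. We also correct one point in the original statement. When decay is imposed after a mixing matrix has been applied, the constants must depend on that matrix.

## 1 Introduction

Consider the noiseless model

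$$Y=\Phi X_0\Psi, \tag{1}$$

where $\Phi\in\mathbb R^{n\times m}$ has unit-norm columns, $m>n\ge2$, $X_0\in\mathbb R^{m\times t}$, and $\Psi\in\mathbb R^{t\times t}$ is invertible. Write $d(X)$ for the number of nonzero rows of $X$ and $\pi_{(i)}[X]$ for its $i$-th largest Euclidean row norm. Row-sparse recovery asks for the solution of

$$\min_X d(X)\quad\text{s.t.}\quad \Phi X=\Phi X_0. \tag{2}$$

Bayesian compressive sensing (BCS), in the augmented form of [9], replaces (2) by the minimization of

$$L(\Gamma,\Psi)=\operatorname{tr}\left[Y(\Psi^\top\Psi)^{-1}Y^\top\Sigma^{-1}\right]+t\log|\Sigma|+n\log|\Psi^\top\Psi|, \tag{3}$$

where $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_m)\succeq0$ and $\Sigma=\lambda I+\Phi\Gamma\Phi^\top$.

The main result of [9] is its Theorem 2, whose proof is deferred there. It asserts that for a generic dictionary there are constants $\nu_i\in(0,1]$ with the following property. If $d(X_0)<n$ and

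$$\pi_{(i+1)}[X_0\Psi]\le\nu_i\,\pi_{(i)}[X_0\Psi],\qquad i=1,\dots,n-2, \tag{4}$$

then (I) in the limit $\lambda\to0$ the cost $L(\cdot,\Psi)$ has a single stationary point, which recovers $X_0\Psi$, and (II) $X_0$ is the unique solution of (2).

We prove this with explicit constants that depend only on $\Phi$ and the condition number of $\Psi$. Some dependence on $\Psi$ is necessary, since (I) is false without it. The dependence disappears for (II), and it disappears for both claims if the decay is imposed on $X_0$ itself.

Section 2 proves a counting lemma, and Section 3 records the stationarity conditions. Section 4 completes the proof. Section 5 discusses earlier work, and Section 6 gives the counterexample concerning $\Psi$.

## 2 Separated Row Norms

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\phi_j$ is the $j$-th column of $\Phi$, and $x_j$ is the $j$-th row of $X$. For an index set $T$, the matrices $\Phi_T$, $X_T$ and $\Gamma_T$ consist of the corresponding columns, rows and diagonal entries.

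We assume only that $\operatorname{spark}[\Phi]=n+1$, that is, any $n$ columns are independent. The dictionaries of [9] are arbitrary matrices plus a small iid continuous perturbation, followed by column normalization. They have this property almost surely, because before normalization each $n\times n$ minor is a nonzero polynomial in the perturbation.

Let $\sigma\in(0,1]$ be the least singular value among the $n\times n$ submatrices of $\Phi$, and put

$$c=\frac{\sigma}{4m},\qquad \epsilon=\frac1{8\sqrt n},\qquad \eta=\sigma c\,\epsilon=\frac{\sigma^2}{32m\sqrt n}.$$

Call $X$ *separated* if $d(X)<n$ and $\pi_{(i+1)}[X]\le\eta^2\pi_{(i)}[X]$ for $i=1,\dots,n-2$. The nonzero row norms then decay geometrically, so for every $\delta>0$ we have the following gap property.

**(G)** At most one row norm of $X$ lies in $(\eta\delta,\delta/\eta)$, and the row norms not exceeding $\eta\delta$ sum to at most $2\eta\delta$.

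**Lemma 1.** Let $X$ be separated, let $\hat X\ne X$, and put $\delta=\max_j\|\hat x_j-x_j\|$. If $\|\Phi(\hat X-X)\|\le\sigma\delta/2$, then at least $n$ rows of $\hat X$ have norm at least $c\delta$.

*Proof.* Let $T$ index the $n$ largest rows of $E=\hat X-X$. Then

$$\sigma\delta\le\|\Phi_TE_T\|\le\sigma\delta/2+m\,\pi_{(n+1)}[E],$$

so at least $n+1$ rows of $E$ have norm in $[2c\delta,\delta]$. If $\|\hat x_j\|<c\delta$ for one of these rows, then $c\delta<\|x_j\|<2\delta$. By (G), this happens for at most one $j$. ∎

## 3 Revisiting the Stationarity Conditions

From now on let $X=X_0/\sqrt t$, and let $S$ be its row support. By (1), $Y(\Psi^\top\Psi)^{-1}Y^\top=t\,\Phi XX^\top\Phi^\top$. Up to an additive constant, $L/t$ therefore equals

$$f_\lambda(\Gamma)=\operatorname{tr}\left[X^\top\Phi^\top\Sigma^{-1}\Phi X\right]+\log|\Sigma|. \tag{5}$$

Suppose that $\lambda\ge0$ and $\Sigma$ is invertible. Define the whitened columns, the whitened data and the posterior mean by

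$$a_j=\Sigma^{-1/2}\phi_j,\qquad W=\Sigma^{-1/2}\Phi X=\sum_j a_jx_j,\qquad \hat X=\Gamma\Phi^\top\Sigma^{-1}\Phi X.$$

Then $\partial f_\lambda/\partial\gamma_j=\|a_j\|^2-\|a_j^\top W\|^2$. Thus $\Gamma$ is *stationary*, in the Karush–Kuhn–Tucker sense, exactly when

$$\|a_j^\top W\|\le\|a_j\|\quad\text{for all }j,\text{ with equality if }\gamma_j>0. \tag{6}$$

The matrix $B$ with columns $\sqrt{\gamma_j}\,a_j$ satisfies $BB^\top=I-\lambda\Sigma^{-1}$, so it is a contraction. Since $\hat x_j=\gamma_ja_j^\top W$, every stationary point satisfies

$$\|\hat x_j\|=\gamma_j\|a_j\|\le\sqrt{\gamma_j} \tag{7}$$

and

$$\|W\|^2\ge\|B^\top W\|^2=\sum_j\gamma_j\|a_j\|^2=n-\lambda\operatorname{tr}\Sigma^{-1}. \tag{8}$$

## 4 Analysis

In [9] the limit in $\lambda$ is taken outside the optimization. Accordingly, a stationary point of the limiting problem means a limit of stationary points along a sequence $\lambda\downarrow0$. Corollary 1 covers two other readings.

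**Theorem 1.** Let $\operatorname{spark}[\Phi]=n+1$ and $Y=\Phi X_0\Psi$, where $d(X_0)<n$ and $\Psi$ is invertible with spectral condition number $\kappa$. Assume either that $X_0$ is separated or that (4) holds with $\nu_i=\eta^2/\kappa$. Then:

(I) $L(\cdot,\Psi)$ has stationary points for every $\lambda>0$, and any choice of them converges, as $\lambda\to0$, to $\Gamma^*=\operatorname{diag}(\|x_1\|^2,\dots,\|x_m\|^2)$. Thus $\Gamma^*$ is the single stationary point of the limiting problem. It satisfies
$$\Gamma^*\Phi^\top(\Phi\Gamma^*\Phi^\top)^\dagger Y=X_0\Psi.$$

(II) $X_0$ is the unique solution of (2). For this conclusion, (4) with $\nu_i=\eta^2$ also suffices.

The heart of the proof is an error bound that holds for every $\lambda$.

**Lemma 2.** Let $X$ be separated, let $\lambda\ge0$, and let $\Gamma$ be stationary with $\Sigma$ invertible. Then $\delta=\max_j\|\hat x_j-x_j\|$ satisfies $\delta\le\sqrt\lambda/\eta$.

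*Proof.* Suppose that $\sqrt\lambda<\eta\delta$. We derive incompatible bounds on $\|W\|^2$.

*Lower bound.* The residual $R=\Phi(X-\hat X)=\lambda\Sigma^{-1}\Phi X$ satisfies $\|\phi_j^\top R\|\le\lambda\|a_j\|\le\sqrt\lambda$, by (6). Using any $n$ columns gives $\|R\|\le\sqrt{n\lambda}/\sigma\le\sigma\delta/2$. By Lemma 1 and (7), at least $n$ of the $\gamma_j$ are at least $c^2\delta^2$. Hence

$$\Sigma\succeq(\sigma c\delta)^2I=(\eta\delta/\epsilon)^2I, \tag{9}$$

and (8) gives $\|W\|^2\ge n-n\epsilon^2=n-\frac1{64}$.

*Upper bound.* We have $X\ne0$, since otherwise $\hat X=0$ and $\delta=0$. By (G), choose $p\in S$ such that no row other than $p$ has norm in $(\eta\delta,\delta/\eta)$. Let $H$ be the set of $j\neq p$ with $\|x_j\|\ge\delta/\eta$, so that $|H|\le n-2$.

For $j\in H$, (7) gives $\sqrt{\gamma_j}\ge\|x_j\|-\delta\ge(1-\eta)\|x_j\|$. Since $B$ is a contraction and $2\eta\sqrt n\le\epsilon$,

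$$\Big\|\sum_{j\in H}a_jx_j\Big\|\le\Big(\sum_{j\in H}\frac{\|x_j\|^2}{\gamma_j}\Big)^{1/2}\le\frac{\sqrt{n-2}}{1-\eta}\le\sqrt{n-2}+\epsilon.$$

The norms of the rows outside $H\cup\{p\}$ sum to at most $2\eta\delta$ by (G), and $\|a_j\|\le\epsilon/(\eta\delta)$ by (9). Therefore

$$\|W-a_px_p\|\le\sqrt{n-2}+3\epsilon.$$

Let $P$ be the orthogonal projector onto the span of $a_p$. Condition (6) says that $\|PW\|\le1$, while $(I-P)W=(I-P)(W-a_px_p)$. By Pythagoras,

$$\|W\|^2\le1+\left(\sqrt{n-2}+3\epsilon\right)^2\le n-1+\tfrac34+\tfrac9{64}=n-\tfrac7{64}.$$

This contradicts the lower bound. ∎

*Proof of Theorem 1.* Each $\pi_{(i)}[X_0\Psi]$ lies between $s_{\min}\pi_{(i)}[X_0]$ and $s_{\max}\pi_{(i)}[X_0]$, where $s_{\min}$ and $s_{\max}$ are the extreme singular values of $\Psi$. So under either hypothesis $X_0$ and $X$ are separated.

(II) By Lemma 1, every feasible $X'\ne X_0$ has $d(X')\ge n>d(X_0)$. If instead $X_0\Psi$ is separated, apply Lemma 1 to $X_0\Psi$ and $X'\Psi$.

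(I) For $\lambda>0$, the function $f_\lambda$ is continuous and tends to infinity with $\|\Gamma\|$. It therefore has a minimizer, which is stationary. Now take any stationary points and let $\lambda\to0$. Lemma 2 gives $\hat X\to X$.

To pass from $\hat X$ to $\Gamma$, let $v$ be any vector with $v^\top\phi_j=1$. Cauchy–Schwarz and (7) give

$$1\le\|a_j\|^2\,v^\top\Sigma v,\qquad\text{and hence}\qquad\gamma_j^2\le\|\hat x_j\|^2\,v^\top\Sigma v. \tag{10}$$

Taking $v=\phi_j$ yields $\gamma_j^2\le\|\hat x_j\|^2(\lambda+m\max_i\gamma_i)$. Applied to the largest $\gamma_j$, this shows that $\Gamma$ stays bounded. It then shows that $\gamma_j\to0$ for $j\notin S$.

For $j\in S$, take $v$ orthogonal to the other columns of $\Phi_S$, so that $v^\top\Sigma v=\gamma_j+o(1)$. Then (10) gives $\limsup\gamma_j\le\|x_j\|^2$, and (7) gives $\liminf\gamma_j\ge\|x_j\|^2$. Hence $\Gamma\to\Gamma^*$.

Finally, $\Phi_S$ has full column rank, so $(\Phi\Gamma^*\Phi^\top)^\dagger=(\Phi_S^\dagger)^\top(\Gamma_S^*)^{-1}\Phi_S^\dagger$. The estimate in (I) therefore vanishes outside $S$ and equals $\Phi_S^\dagger Y=(X_0\Psi)_S$ on $S$. ∎

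The proof of the main theorem is now complete. We add that uniqueness also holds if one passes to the limit in the cost first, or does not pass to the limit at all.

For the first of these readings, let $T$ be the support of $\Gamma$. If $|T|\ge n$, then $\Sigma$ is invertible at $\lambda=0$, and stationarity means (6). If $|T|<n$, call $\Gamma$ stationary at $\lambda=0$ when $\lim_{\lambda\to0}[f_\lambda-(n-|T|)\log\lambda]$ is finite at $\Gamma$ and has zero derivative in each $\gamma_j$ with $j\in T$.

**Corollary 1.** Under the hypotheses of Theorem 1, (a) $\Gamma^*$ is the only stationary point at $\lambda=0$, and (b) for all sufficiently small $\lambda>0$ there is exactly one stationary point, and its support is $S$.

*Proof.* Suppose that $\Gamma$ is supported in a set $T\supseteq S$ with $|T|<n$. Put $G_T=\Phi_T^\top\Phi_T$ and $M=\Gamma_T+\lambda G_T^{-1}$. The identity $\Sigma\Phi_TG_T^{-1}=\Phi_TM$ and Sylvester's determinant identity give

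$$f_\lambda(\Gamma)-(n-|T|)\log\lambda=\operatorname{tr}[X_T^\top M^{-1}X_T]+\log|M|+\log|G_T|. \tag{11}$$

At $\lambda=0$ the right side is $\sum_{j\in T}(\|x_j\|^2/\gamma_j+\log\gamma_j)$ plus a constant.

(a) Let $T$ be the support of $\Gamma$. If $|T|\ge n$, stationarity would give $\hat X=X$ by Lemma 2 and $d(\hat X)=|T|$ by (7), which is impossible. If $|T|<n$, the limit is finite exactly when $\operatorname{range}[\Phi X]\subseteq\operatorname{range}[\Phi_T]$. By Lemma 1 this means $T\supseteq S$. By (11), the derivatives then vanish exactly when $\gamma_j=\|x_j\|^2$ on $T$, that is, when $\Gamma=\Gamma^*$.

(b) Take any stationary points and let $\lambda\to0$. By Theorem 1, $N=\Sigma-\Phi_S\Gamma_S\Phi_S^\top$ tends to zero and $V=\Phi_SG_S^{-1}\Gamma_S^{-1}X_S$ stays bounded. Since $\Phi X=(\Sigma-N)V$ and $0\preceq N\preceq\Sigma$,

$$\|a_j^\top W\|\le\|\phi_j^\top V\|+\|a_j\|\left(\operatorname{tr}[V^\top NV]\right)^{1/2}=O(1)+o(\|a_j\|).$$

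For $j\notin S$, the spark condition lets us take $v$ orthogonal to $\operatorname{range}[\Phi_S]$ in (10), which shows that $\|a_j\|\to\infty$. The inequality in (6) is thus eventually strict, forcing $\gamma_j=0$.

So for small $\lambda$, all stationary points have support $S$ and lie near $\Gamma^*$. With $T=S$, the right side of (11) is smooth near $(\Gamma_S,\lambda)=(\Gamma_S^*,0)$, where its Hessian in the $\gamma_j$ is $\operatorname{diag}(\|x_j\|^{-4})\succ0$. For small $\lambda$ it is therefore strictly convex on a fixed ball about $\Gamma_S^*$, and it has at most one critical point there. ∎

## 5 Related Analytical Work

Theorem 1, apart from its constants and its treatment of $\Psi$, was stated by Wipf, Yun and Ling [9]. The idea that strongly scaled coefficients remove the local minima of sparse Bayesian learning is due to Wipf and Rao [6]. The closest proved result we know is the case $t=1$, by Wipf, Rao and Nagarajan [8]. For multiple responses, [7] treats the different hypothesis of orthogonal nonzero rows.

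As explained in [9, Section 5], the argument for $t=1$ first reduces local minimizers to basic feasible solutions and then analyzes the cost at those points. That reduction is unavailable for $t>1$, where more than $n$ hyperparameters may be active. The proof above needs neither step, because the trace in (8) is insensitive to the number of active columns. It also uses no induction, and it excludes saddle points together with spurious minima.

We know of no published proof for $t>1$. The subsequent papers [1, 5] study related structured models. We have not been able to examine their proofs, so our comparison does not extend to them.

Several ingredients are standard. The equality in (7) is the usual fixed-point equation; see, for example, [10, Eq. (11)]. The sum in (8) is MacKay's effective number of well-determined parameters [4]. Lemma 1 starts from a quantitative form of the spark argument of Donoho and Elad [2]. What we add is the use of the estimation error $\delta$ as the scale at which to split the rows, and the removal of the one intermediate row by a projection.

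The other theorem of [9] concerns the MUSIC regime [3], in which $\operatorname{rank}[X_0]=d(X_0)=t<n$ and $Y=\Phi X_0$. Its cost is $\mathcal L=t\log|\Sigma|+n\log|Y^\top\Sigma^{-1}Y|$, and whitening explains this case too. Let $Q$ project orthogonally onto $\operatorname{range}[\Sigma^{-1/2}Y]$. Since $\operatorname{range}[Y]=\operatorname{range}[\Phi_S]$, every $j\in S$ satisfies

$$\partial\mathcal L/\partial\gamma_j=t\|a_j\|^2-n\|Qa_j\|^2=(t-n)\|a_j\|^2<0.$$

Thus no point with invertible $\Sigma$ is stationary. Any other $\Gamma$ that fits the data at $\lambda=0$ has a support $T$ with $|T|<n$ and $\operatorname{range}[\Phi_S]\subseteq\operatorname{range}[\Phi_T]$. The spark condition forces $T\supseteq S$, so $\Gamma\Phi^\top(\Phi\Gamma\Phi^\top)^\dagger Y=X_0$. This gives uniqueness of the estimate. We do not claim it for $\Gamma$, since $\mathcal L$ is scale invariant at $\lambda=0$.

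## 6 A Numerical Counterexample

By (5), the stationary points depend on $X_0$ but not on $\Psi$, whereas (4) constrains $X_0\Psi$. An exact example shows that this mismatch matters.

**Proposition 1.** For $n=3$, $m=4$ and $t=2$, there is a nonempty open set of unit-column dictionaries for which no constant $\nu_1\in(0,1]$ independent of $\Psi$ makes (4) imply (I).

*Proof.* Take

$$\Phi=\begin{bmatrix}1&0&0&1/\sqrt3\\0&1&0&1/\sqrt3\\0&0&1&1/\sqrt3\end{bmatrix},\qquad X_0=\begin{bmatrix}-3&1\\0&0\\0&0\\2\sqrt3&0\end{bmatrix}.$$

The nonzero rows of $X_0$ are independent. For any $\nu_1$, some invertible $\Psi$ therefore maps them to $(1,0)$ and $(0,\nu_1)$, and (4) holds.

For $0\le\lambda<1$, let $\Gamma=\operatorname{diag}(1-\lambda,2-\lambda,2-\lambda,0)$. Then $\Sigma=\operatorname{diag}(1,2,2)$, and $\Sigma^{-1}\Phi X_0$ has rows $(-1,1)$, $(1,0)$ and $(1,0)$. The derivatives

$$\partial L/\partial\gamma_j=2\phi_j^\top\Sigma^{-1}\phi_j-\|\phi_j^\top\Sigma^{-1}\Phi X_0\|^2$$

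equal $0,0,0,\frac23$. The Hessian in $(\gamma_1,\gamma_2,\gamma_3)$ is $\operatorname{diag}(2,\frac12,\frac12)$, so $\Gamma$ is a strict local minimizer. Since $\gamma_4=0$, its estimate has a zero fourth row and differs from $X_0\Psi$.

By the implicit function theorem, this minimizer continues smoothly, with $\gamma_4=0$, to all nearby dictionaries and all small $\lambda\ge0$. The neighborhood does not depend on $\Psi$, by (5). ∎

In particular, the small random perturbation of the dictionary used in [9] does not remove the example.

## 7 Conclusions

The recovery guarantee for BCS rests on one comparison. A spurious stationary point needs whitened energy of about $n$, while each of the at most $n-1$ separated rows supplies at most about one unit. This proves the guarantee for every full-spark dictionary and every $t$, with decay ratio $\sigma^4/(1024\,m^2n)$ for the rows of $X_0$. We have not tried to optimize this ratio.
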